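# The Width-Uniform Horizon of Leave-One-Out Risk Estimation for Two-Layer Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song proved that flow approximate leave-one-out (Flow-ALO) estimates the population-risk curve of a two-layer mean-field network uniformly in width, with constants that grow like $\exp(CT^3)$ in the training horizon $T$. For nonnegative losses, we show that the optimal growth is $\exp(\Theta(T^2))$ and that the width-uniform horizon under iid sampling has order $\sqrt{\log n}$. Two examples with fixed data laws and polynomial width give the lower bound. In a tanh–logistic network, the Flow-ALO score diverges with probability tending to one while exact leave-one-out remains accurate. In a sine network with squared loss, gradient flow detects the parity of sample counts, and exact leave-one-out misses the risk by a constant with probability at least $1/2-o(1)$. Neither network overfits. The training loss estimates the risk in both examples and continues to do so for polynomially long times.

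## 1. Introduction

How long can a wide network be trained before leave-one-out (LOO) stops reporting its risk? Song [1] estimates the population risk of a realized gradient flow by Flow-ALO, which replaces each deleted trajectory with a linear response. For smooth two-layer mean-field networks with both layers trained, the guarantees are uniform in width [1, Theorem 6.3 and Corollary 7.8]. The constants in their proofs grow like $\exp(CT^3)$, so they are informative up to times of order $(\log n)^{1/3}$.

The obstruction in [1, Example 5.1] is far from this bound. It is a scalar pitchfork that acts at time of order $\log n$ on an exactly balanced sample, and the iid case is left open. The distinction matters. An iid sample has imbalance of order $n^{-1/2}$, and one deletion can reverse its sign only with probability $O(n^{-1/2})$. We show that width removes this protection, because a wide network can assign a separate unstable particle to each likely sample.

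### 1.1. Contributions

The main results are two iid lower bounds at a deterministic time of order $\sqrt{\log n}$.

Theorem 4.1 treats the tanh–logistic model used as the example in [1]. Under a fixed three-point law, the Flow-ALO score exceeds $n$ with probability tending to one. The population risk and the exact-LOO score both converge to $\log2$.

Theorem 5.1 shows that a better approximation to exact LOO cannot extend the horizon. Under a fixed four-point law, exact LOO underestimates the risk of a sine network by a constant. The average population risk of the deletion learners also differs from the realized risk by a constant. This is the iid fixed-confidence obstruction left open in [1, Section 5], and it occurs well before logarithmic time.

Theorem 3.1 gives the matching upper bound by replacing $\exp(CT^3)$ with $\exp(CT^2)$. Corollary 6.1 combines the three results.

### 1.2. Problem formulation

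Let $Z_i=(x_i,y_i)$, $i\in[n]$, be iid with law $P_0$. Write $P_n$ for their empirical law and $P_{-i}$ for the empirical law without $Z_i$. A width-$m$ array $q=((a_r,w_r))_{r\le m}$ defines
$$
f_q(x)=\frac1m\sum_{r=1}^m a_r\sigma(w_r^\top x),\qquad
\ell_z(q)=\varphi(f_q(x),y),\qquad
F_P(q)=P\ell_Z(q)+\frac\lambda2\|q\|_m^2 .
$$
Gradients and the norm $\|\cdot\|_m$ use the inner product $\langle u,v\rangle_m=m^{-1}\sum_r u_r^\top v_r$.

Let $q_t$ and $q_{-i,t}$ be the gradient flows of $F_{P_n}$ and $F_{P_{-i}}$ from one deterministic array $q_0$. The Flow-ALO response of [1] solves
$$
\dot d_{i,t}=-\nabla^2F_{P_{-i}}(q_t)\,d_{i,t}-\{\nabla F_{P_{-i}}(q_t)-\nabla F_{P_n}(q_t)\},\qquad d_{i,0}=0. \tag{1.1}
$$
The realized risk and the average deletion risk are
$$
\mathsf R_S(t)=P_0\ell_Z(q_t),\qquad \mathsf R_S^-(t)=\frac1n\sum_iP_0\ell_Z(q_{-i,t}).
$$
We compare three estimators of $\mathsf R_S$, namely the training loss, the exact-LOO score, and the Flow-ALO score:
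$$
\mathsf T_n(t)=P_n\ell_Z(q_t),\qquad
\mathsf C_n^{\rm LOO}(t)=\frac1n\sum_i\ell_{Z_i}(q_{-i,t}),\qquad
\widetilde{\mathsf C}_n(t)=\frac1n\sum_i\ell_{Z_i}(q_t+d_{i,t}).
$$

### 1.3. Related work

Order-$n^{-2}$ approximations to LOO were obtained at empirical minimizers by Wilson, Kasy and Mackey [2], and along gradient descent by Luo, Ren and Barber [3]. Both use positive curvature. Song [1] allows negative curvature on finite horizons and is the closest earlier work. Richards and Rabbat [4] bound the stability of gradient descent through the most negative Hessian eigenvalue.

A factor $\exp(CT^3)$ also appears in the mean-field approximation of Mei, Misiakiewicz and Montanari [5] when both layers are trained. Glasgow and Bruna [6] obtain time-uniform approximation under a decay condition on the loss. The preprint [7] derives width lower bounds from amplification of an initial imbalance. These works compare finite and infinite width, whereas we compare neighboring samples at one width. Our upper bound uses the linear growth of the second moment of the particles, as in Wojtowytsch and E [8], and a standard Rademacher bound [9].

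Parity rules are classical counterexamples to LOO; see Kearns and Ron [10] for the role of stability. Nachum, Urbanke and Weinberger [11] derive limits of cross-validation from the majority rule. Bates, Hastie and Tibshirani [12] show that cross-validation need not track the fluctuations of the realized risk in least squares. Abbe and Sandon [13] program computations into specially designed networks trained by stochastic gradient descent. Theorem 5.1 borrows the parity and programming ideas. It realizes them by noiseless gradient flow on an ordinary two-layer network, in a time of the smallest possible order.

## 2. Setup and conventions

**Assumption 2.1 (Smooth mean-field model).** The activation $\sigma$ is $C^3$, and it and its first three derivatives are bounded. The loss $\varphi$ is nonnegative and $C^3$ in its first argument, with those three derivatives uniformly bounded and $\sup_y\varphi(0,y)<\infty$. Moreover $\|x\|\le X$, $\max_r\|q_{r,0}\|\le Q_0$, and $0\le\lambda\le\lambda_{\max}$.

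Apart from nonnegativity, these are the model conditions of [1, Corollary 7.8]. Write $\|v\|_\infty=\max_r\|v_r\|$. Let $g_r$ and $D_r$ be the gradient and Hessian of $a_r\sigma(w_r^\top x)$ in $(a_r,w_r)$. Then
$$
\nabla\ell_z=\varphi'g,\qquad
(\nabla^2\ell_z\,v)_r=\varphi''\langle g,v\rangle_m\,g_r+\varphi'D_rv_r,\qquad
\|g_r\|+\|D_r\|\le C(1+|a_r|). \tag{2.1}
$$
For $\lambda=0$, every particle trained under a law $P$ follows
$$
\dot a=h_t(w),\qquad \dot w=a\nabla h_t(w),\qquad
h_t(w)=-P[\varphi'(f_t(x),y)\,\sigma(w^\top x)], \tag{2.2}
$$
where $f_t$ is the current predictor. Near a nondegenerate local minimum of $h_t$ with positive value, $a$ grows linearly and perturbations of $w$ grow like $\exp(ct^2)$. Both examples use this mechanism.

If $\sigma(0)=0$, a particle started at $(0,0)$ stays there under every law, and its response in (1.1) is zero. We call such a particle *inactive*.

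## 3. Deterministic approximation and risk-curve recovery

**Theorem 3.1 (Quadratic exponent).** Under Assumption 2.1, there is a constant $C$, depending only on the bounds in that assumption, such that for every width, every sample of size $n\ge2$, and $0\le t\le T$,
$$
|\widetilde{\mathsf C}_n(t)-\mathsf C^{\rm LOO}_n(t)|\le\frac{e^{C(1+T^2)}}{n^2},\quad
|\mathsf R^-_S(t)-\mathsf R_S(t)|\le\frac{e^{C(1+T^2)}}{n^2},\quad
|\mathsf C^{\rm LOO}_n(t)-\mathsf T_n(t)|\le\frac{e^{C(1+T^2)}}{n}. \tag{3.1}
$$
With probability at least $1-\delta$, simultaneously for all widths, admissible initial arrays, and values of $\lambda$,
$$
\sup_{t\le T}|\mathsf T_n(t)-\mathsf R_S(t)|\le C(1+T)^3\sqrt{\frac{\log(2/\delta)}n}. \tag{3.2}
$$

The proof is in Supplement Section S.A. Inequality (3.2) is standard uniform convergence. It shows that the training loss is consistent whenever $T=o(n^{1/6})$.

For convex $\varphi$, the proof also gives (3.1) with the factor $\exp\{C\sqrt m\,(1+T)^{3/2}\}$. At bounded width, both LOO scores are therefore consistent up to times of order $(\log n)^{2/3}$. The examples below have convex losses, so they must use growing width.

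## 4. An iid obstruction for Flow-ALO

Take $\sigma=\tanh$, $\varphi(u,y)=\log(1+e^{-yu})$, and $\lambda=0$. Inputs are scalar, and
$$
P_0=\tfrac29\,\delta_{(1,+1)}+\tfrac49\,\delta_{(2,-1)}+\tfrac39\,\delta_{(3,+1)}. \tag{4.1}
$$

**Theorem 4.1 (Divergence of Flow-ALO).** There are constants $K,Q_0,C_1$ with the following property. For every sufficiently large $n$, there is a deterministic array of width $n^K$ with $\|q_0\|_\infty\le Q_0$ such that, at $T=C_1\sqrt{\log n}$,
$$
\mathbb P\{\widetilde{\mathsf C}_n(T)\ge n\}\ge1-O(n^{-1/5}).
$$
For every sample, the curves $\mathsf R_S$, $\mathsf R^-_S$, $\mathsf T_n$, and $\mathsf C_n^{\rm LOO}$ stay within $n^{-6}$ of $\log2$ on $[0,T]$.

The proof is in Supplement Section S.B. The array contains one active particle for almost every likely vector of counts. A fixed-point argument places all these particles so that each remains near an unstable point until time $T$ when its own sample is drawn. The linear response of that particle then exceeds the width by a polynomial factor.

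## 5. An iid obstruction for exact LOO

Take $\sigma=\sin$ and $\lambda=0$. Let $P_0$ be uniform on
$$
z_1=((0,1),1),\quad z_2=((0,-3),1),\quad z_3=((1,0),1),\quad z_4=((\tfrac23,0),0). \tag{5.1}
$$
Let $\varphi(u,y)=\psi(u-y)$, where $\psi$ is smooth and convex, has bounded first three derivatives, and equals $s^2/2$ for $|s|\le2$. Residuals never leave $[-2,2]$ in the construction, so the theorem also holds for the ordinary squared loss.

**Theorem 5.1 (Inconsistency of exact LOO).** There are constants $K,C_2,c>0$ with the following property. For every sufficiently large $n$, there is a deterministic array of width $n^K$ with $\|q_0\|_\infty\le9$ such that, at $T=C_2\sqrt{\log n}$,
$$
\mathbb P\bigl\{\mathsf C^{\rm LOO}_n(T)\le\mathsf R_S(T)-c\ \text{ and }\ \mathsf R^-_S(T)\le\mathsf R_S(T)-c\bigr\}\ge\tfrac12-o(1).
$$

The proof is in Supplement Section S.C. Let $N_j$ count the copies of $z_j$. For each relevant ratio of two odd integers, the network contains a pair of light particles whose outputs at $z_4$ cancel. The pair separates only if $N_1/N_2$ equals its ratio. Separation creates a small residual at $z_4$, which pushes a heavy group of particles away from an unstable equilibrium and lowers the risk by a constant. When $N_1+N_2$ is odd, no pair separates for the full sample. A pair does separate for about a quarter of the deleted samples, or more.

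## 6. The width-uniform horizon

**Corollary 6.1 (Sharp order).** Fix bounds in Assumption 2.1 large enough to include both examples. There are constants $0<c_*<C_*$ such that the following statements hold.

1. On $[0,c_*\sqrt{\log n}]$, both LOO scores estimate $\mathsf R_S$ with supremum error $O_{\mathbb P}((\log n)^{3/2}n^{-1/2})$, uniformly over the model class.
2. On $[0,C_*\sqrt{\log n}]$, neither LOO score is uniformly consistent, while the training loss is.
3. For each inequality in (3.1), the smallest valid numerator that does not depend on $n$ or $m$ is $\exp(\Theta(T^2))$ as $T\to\infty$.

*Proof.* For part 1, choose $c_*$ so that the numerators in (3.1) are $O(\sqrt n)$, and use (3.2). Part 2 follows from Theorems 4.1 and 5.1 and (3.2). For part 3, those theorems make each smallest numerator at least $cn$ at horizon $C_*\sqrt{\log n}$, for all large $n$. Each is nondecreasing in $T$, which gives the lower bound. Theorem 3.1 gives the upper bound. ∎

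The examples persist under iid initialization. At fixed $n$, there are finitely many samples, and all flows and responses depend continuously on the masses of the distinct initial particles. One may therefore draw the particles independently from the empirical law of the constructed array. At sufficiently large width, the same failures occur with the gaps halved.

These initial laws are designed and depend on $n$, so the results make no claim about Gaussian initialization. We do not match $c_*$ with $C_*$. We also leave open whether exact LOO can fail at time $O(\sqrt{\log n})$ for monotone activations.

## S.A. Proof of the upper bounds

For every training law, $|a_r|$ grows at rate at most $C$ and $\|w_r\|$ at rate at most $C|a_r|$. All flows therefore exist, and on $[0,T]$,
$$
\max_r|a_r|\le C(1+T),\qquad\max_r\|w_r\|\le C(1+T)^2. \tag{S.A.1}
$$
Since $F_P\ge0$, every flow also satisfies
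$$
\|q_t-q_0\|_m^2\le t\int_0^t\|\dot q_s\|_m^2\,ds\le tF_P(q_0)\le Ct.
$$
Thus all flows, and all segments between them, lie in a convex set
$$
\mathcal K=\Bigl\{q:\ \max_r|a_r|\le C(1+T),\ \ \tfrac1m\textstyle\sum_ra_r^2\le C(1+T)\Bigr\}.
$$
Below, $E$ denotes a factor $e^{C(1+T^2)}$ whose constant may change from line to line.

**Lemma S.A.1.** Let $H_t$ be continuous, with each $H_t$ an average of Hessians $\nabla^2F_P(q)$ at points $q\in\mathcal K$. If $\dot v=-H_tv+e_t$ and $v_0=0$, then
$$
\sup_{t\le T}\|v_t\|_\infty\le E\sup_{t\le T}\|e_t\|_\infty .
$$

*Proof.* On $\mathcal K$, (2.1) gives $\|g\|_m^2\le C(1+T)$ and $\max_r(\|g_r\|+\|D_r\|)\le C(1+T)$. Hence $H_t$ has operator norm at most $C(1+T)$ for $\|\cdot\|_m$. Grönwall's inequality gives $\|v_t\|_m\le E\sup_s\|e_s\|_\infty$. Each block then satisfies
$$
\|\dot v_r\|\le C(1+T)\|v_r\|+C(1+T)^{3/2}\|v\|_m+\|e\|_\infty .
$$
A second application of Grönwall's inequality proves the claim. ∎

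If $\varphi$ is convex, the rank-one term in (2.1) is positive semidefinite and can be dropped in the first step. Both exponential rates are then at most $C(1+\max_r|a_r|)\le C\sqrt{m(1+T)}$. This gives the bounded-width factor stated after Theorem 3.1.

*Proof of Theorem 3.1.* On $\{\max_r|a_r|\le A\}$, consider the first two derivatives of $\ell_z$ and the derivatives of $\nabla\ell_z$ of orders zero to two. All are bounded in $\|\cdot\|_\infty$ by a polynomial in $A$ that does not depend on $m$. This follows by differentiating (2.1), because every sum over particles carries the factor $1/m$.

Put $\Delta_i=q_{-i}-q$ and
$$
e_i=\nabla F_{P_n}(q)-\nabla F_{P_{-i}}(q)=\frac{\nabla\ell_{Z_i}(q)-P_n\nabla\ell_Z(q)}{n-1}.
$$
Then $\|e_i\|_\infty\le E/n$ and $\sum_ie_i=0$. Let $H=\nabla^2F_{P_n}(q)$ and $B_i=\nabla^2F_{P_{-i}}(q)$. Let $\bar B_i$ average $\nabla^2F_{P_{-i}}$ over the segment from $q$ to $q_{-i}$. With zero initial values,
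$$
\dot\Delta_i=-\bar B_i\Delta_i+e_i,\qquad \dot d_i=-B_id_i+e_i,\qquad \dot u_i=-Hu_i+e_i,
$$
where the last equation defines $u_i$. By linearity, $\sum_iu_i=0$.

Lemma S.A.1 gives $\|\Delta_i\|_\infty\le E/n$. Consequently $\bar B_i-B_i$ and $\bar B_i-H$ have operator norm at most $E/n$ for $\|\cdot\|_\infty$. Subtracting the equations and applying the lemma again yields
$$
\|\Delta_i-d_i\|_\infty+\|\Delta_i-u_i\|_\infty\le E/n^2 .
$$
The output weights of $q+d_i$ are at most $E$, so the mean-value theorem gives the first and third bounds in (3.1). For the second, expand $P_0\ell_Z(q+\Delta_i)$ around $q$. The remainder is at most $E/n^2$. So is the averaged linear term, because $\sum_i\Delta_i=\sum_i(\Delta_i-u_i)$.

For (3.2), let $A$ and $W$ be the two bounds in (S.A.1). Every predictor lies in $A$ times the absolute convex hull of $\{\sigma(w^\top\cdot):\|w\|\le W\}$. Applying the contraction inequality to $\sigma$ and to $\varphi$ bounds the Rademacher complexity of the loss class by $CA(1+W)/\sqrt n$ [9]. The losses lie in $[0,C(1+A)]$. Symmetrization and McDiarmid's inequality give (3.2). ∎

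## S.B. Proof of the Flow-ALO obstruction

Here $c$ and $C$ denote numerical constants, and $n$ is sufficiently large.

### S.B.1. The particle landscape

Put $(y_1,y_2,y_3)=(1,-1,1)$ and $p^0=(2,4,3)/9$. For $\alpha\in\mathbb R^3$, let
$$
h_\alpha(w)=\sum_{j=1}^3\alpha_jy_j\tanh(jw).
$$
Under a law with masses $p_j$, the function $h_t$ in (2.2) equals $h_\alpha$ with $\alpha_j=p_j/(1+e^{y_jf_t(j)})$.

Let $h=h_{p^0/2}$. With $s=\cosh2w$,
$$
h'(w)=\frac{(s-2)(8s^3-8s^2-5s+2)}{18\,s^2(2s-1)^2\cosh^2w}.
$$
The cubic takes the values $-9,2,-3,24$ at $s=-1,0,1,2$. Hence $h$ has exactly two positive critical points, both nondegenerate. They are a local maximum $w_-$ and a local minimum $w_*>w_-$, with $\cosh2w_*=2$. Direct evaluation gives $h(w_*)=1/(18\sqrt3)>0$.

Set $J=[w_-/2,\infty)$ and $I=[w_*-2\zeta,w_*+2\zeta]$, with $\zeta$ a small numerical constant. The following properties hold for all $\alpha$ in a fixed neighborhood of $p^0/2$.

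- **(H1)** $h_\alpha\ge c$ on $J$, and $h_\alpha'(w_-/2)>0$.
- **(H2)** On $I$, $h_\alpha''\ge c$ and $h_\alpha'(w)+\operatorname{sech}^2(2w)\ge1/5$.
- **(H3)** $J\setminus I$ is covered by a set on which $h_\alpha''\le0$ and three fixed compact intervals. On each interval, $h_\alpha'$ has a fixed sign and $|h'_\alpha|\ge c$.

For (H2), note that $\operatorname{sech}^2(2w_*)=1/4$. For (H3), take the set to consist of a neighborhood of $w_-$ and a half-line on which the $j=1$ term dominates.

### S.B.2. Separation of the unstable points

Let $\mathcal N$ be the set of count vectors $N$ with sum $n$ and $\|N-np^0\|_\infty\le H:=n^{3/5}$. Let $w_N$ be the critical point of $h_{N/(2n)}$ in $I$. Then $|w_N-w_*|\le CH/n$. Call $N\in\mathcal N$ *isolated* if $|w_N-w_{N'}|>n^{-3}$ for every other $N'\in\mathcal N$.

**Lemma S.B.1.** The count vector of the sample is isolated with probability $1-O(n^{-1/5})$.

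*Proof.* Put $\gamma_j(w)=y_j\,j\operatorname{sech}^2(jw)$, so that $N\cdot\gamma(w_N)=0$. Let $\chi=(\gamma_1-\gamma_2)/(\gamma_3-\gamma_2)$. A calculation gives
$$
\gamma(w_*)=(\tfrac23,-\tfrac12,\tfrac29),\qquad (\log\chi)'(w_*)=\tfrac1{\sqrt3}\bigl(\tfrac{94}{13}-\tfrac{26}7\bigr)\ne0 .
$$
For $N,N'\in\mathcal N$, the vector $D=N'-N$ has sum zero and $D\cdot\gamma(w_N)=N'\cdot\{\gamma(w_N)-\gamma(w_{N'})\}$. Therefore
$$
|D_1\chi(w_N)+D_3|\le Cn|w_N-w_{N'}|. \tag{S.B.1}
$$

If $N$ is not isolated, the right side is at most $Cn^{-2}$ for some $D\neq0$, and necessarily $D_1\ne0$. Thus $\chi(w_N)$ is within $Cn^{-2}$ of a reduced fraction $k/l$ with $1\le l\le2H$. Assign $N$ to such a fraction.

Suppose $N$ and $N'$ are assigned to the same fraction. Then $|w_N-w_{N'}|\le Cn^{-2}$, and (S.B.1) gives $|D_1k/l+D_3|\le C/n<1/l$. Hence $D_1k+D_3l=0$. It follows that $l$ divides $D_1$ and that $D_1$ determines $D$. So at most $CH/l$ vectors are assigned to $k/l$.

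All the fractions lie within $CH/n$ of $\chi(w_*)$. Those with $L\le l<2L$ are $(2L)^{-2}$-separated, so there are at most $1+CL^2H/n$ of them. Summing over dyadic $L\le2H$ bounds the number of nonisolated vectors by
$$
C(H+H^3/n)=O(n^{4/5}).
$$
Each vector has multinomial probability $O(1/n)$. By Hoeffding's inequality, the complement of $\mathcal N$ has probability at most $6e^{-2n^{1/5}}$. ∎

### S.B.3. The initial array

We will choose an integer $K\ge9$, then $A_0\ge1$, and then $C_1$. Put $m=n^K$ and $T=C_1\sqrt{\log n}$. For each isolated $N$, place one particle at $(A_0,\xi_N)$, where $|\xi_N-w_N|\le n^{-4}$. All other particles are inactive.

There are at most $n^2$ active particles, and $|\dot a|\le1$. Hence, under every training law,
$$
\sup_{t\le T,\,x}|f_t(x)|\le n^{2-K}(A_0+T)\le n^{-6}. \tag{S.B.2}
$$
This proves the last assertion of Theorem 4.1.

Train on a sample with isolated count vector $N$. By (S.B.2), the coefficients of $h_t$ are within $n^{-6}$ of $N/(2n)$. By (H1), active particles remain in $J$ and satisfy $a\ge A_0+ct$. By (H2),
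$$
\operatorname{sign}(w-w_N)\,h_t'(w)\ge c|w-w_N|\qquad\text{if }w\in I,\ |w-w_N|\ge n^{-4}. \tag{S.B.3}
$$
These statements hold for every choice of $\xi=(\xi_N)$.

Let $\Phi_N(\xi)$ be the hidden weight of particle $N$ at time $T$, when trained on sample $N$, minus $w_*+\zeta$. This is continuous in $\xi$.

If $\xi_N=w_N-n^{-4}$, then (S.B.3) prevents the particle from rising above its starting point, so $\Phi_N<0$. If $\xi_N=w_N+n^{-4}$, then $w-w_N\ge n^{-4}e^{ct^2}$ while the particle is in $I$. For large $C_1$, it passes $w_*+\zeta$ before time $T$ and cannot return, so $\Phi_N>0$.

The Poincaré–Miranda theorem [14] states that a continuous map from a box in $\mathbb R^M$ to $\mathbb R^M$ has a zero if each coordinate is nonpositive on the corresponding lower face and nonnegative on the upper face. Fix a zero $\xi$ of $\Phi$. By (S.B.3), under sample $N$ particle $N$ satisfies
$$
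w_N-n^{-4}<w_t\le w_*+\zeta\quad(0\le t\le T),\qquad w_T=w_*+\zeta. \tag{S.B.4}
$$

### S.B.4. The response

Fix an isolated $N$ and delete one copy of $(2,-1)$. Define $\tilde h_t$ by (2.2), using the deleted law and the full-sample predictor. Then
$$
\tilde h_t(w)-h_t(w)=\frac1{n-1}\Bigl\{h_t(w)+\frac{\tanh2w}{1+e^{-f_t(2)}}\Bigr\}.
$$
Properties (H1) and (H2) imply
$$
0\le\tilde h_t-h_t\le \frac Cn,\qquad \frac1{8n}\le\tilde h_t'-h_t'\le \frac Cn\qquad\text{on }I. \tag{S.B.5}
$$
By (1.1) and (2.1), the response $(u,v)$ of an active particle $(a,w)$ satisfies
$$
\begin{aligned}
\dot u&=\tilde h_t'\,v+(\tilde h_t-h_t)+e_1,\\
\dot v&=\tilde h_t'\,u+a\tilde h_t''\,v+a(\tilde h_t'-h_t')+e_2,
\end{aligned} \tag{S.B.6}
$$
with all functions evaluated at $w$. The terms $e_1,e_2$ come from the rank-one part of (2.1). Let $D(t)$ be the largest absolute response coordinate over all particles and all times up to $t$. Then
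$$
|e_1|+|e_2|\le C(A_0+T)^2\,\frac{n^2}m\,D(t)\le n^{3-K}D(t).
$$

*Particles other than $N$.* Each starts at distance at least $n^{-3}/2$ from $w_N$. By (S.B.3), it accumulates $\int a\,dt\le C\log n$ while in $I$ and cannot reenter. It crosses each interval in (H3) at most once, accumulating $\int a\,dt\le C$ there. Hence
$$
\int_0^Ta\,(\tilde h_t'')_+\,dt\le K_1\log n
$$
for a numerical integer $K_1$ that does not depend on $K$, $A_0$, or $C_1$.

The symmetric coefficient matrix in (S.B.6) has largest eigenvalue at most $a(\tilde h_t'')_++C$. Its propagator therefore has norm at most $n^{K_1}e^{CT}=n^{K_1+o(1)}$. Choose $K=K_1+9$. Variation of constants bounds each response coordinate of these particles by
$$
n^{K_1+1}+n^{-5}D(t). \tag{S.B.7}
$$
Let $D_*(t)$ be the running maximum for particle $N$ alone. By (S.B.7), $D\le\max\{D_*,2n^{K_1+1}\}$. Therefore
$$
|e_1|+|e_2|\le n^{-4}(1+D_*).
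$$

*Particle $N$.* By (S.B.4), this particle stays in $I$. As long as $|u|\le v$ and $v$ has been nondecreasing, we have $D_*=v$. Then (H2), (S.B.5), and (S.B.6) give
$$
\dot v\ge(ca-C)(v+1/n),\qquad|\dot u|\le C(v+1/n).
$$
Choose $A_0$ so large that these inequalities imply $\dot v\ge c'a(v+1/n)>|\dot u|$. This strict inequality holds at time zero and preserves both conditions. By continuity, it holds on all of $[0,T]$.

It follows that $v(T)\ge(e^{cT^2}-1)/n$. Choose $C_1$ so large that
$$
v(T)\ge n^{K+3}.
$$
By (S.B.4) and (S.B.5), $\tilde h_t'(w_t)\ge0$ throughout. Also $|\dot w|\le CT$ and $\dot v\le CTv(T)$. On a final interval of length $c/T$, we therefore have $w\ge w_*+\zeta/2$, $\tilde h_t'\ge c$, and $v\ge v(T)/2$. Integrating the first equation in (S.B.6) gives
$$
u(T)\ge \frac{c\,v(T)}T-Tn^{-4}\{1+v(T)\}\ge \frac{c'v(T)}T .
$$

*The score.* Consider $m f_{q_T+d_{i,T}}(2)$. Particle $N$ contributes $(a+u)\tanh\{2(w+v)\}\ge u(T)/2$. By (S.B.7), the other particles together contribute at most $2n^{-3}v(T)$ in absolute value. Thus
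$$
f_{q_T+d_{i,T}}(2)\ge \frac{c\,v(T)}{mT}\ge n^2 .
$$
The omitted label is $-1$, so the omitted loss is at least $n^2$. This applies to at least a third of the observations, and all losses are nonnegative. Hence $\widetilde{\mathsf C}_n(T)\ge n$ whenever $N$ is isolated. Lemma S.B.1 completes the proof of Theorem 4.1. ∎

## S.C. Proof of the exact-LOO obstruction

### S.C.1. Coordinates and initial array

Write $w=(u,\pi/2+v)$. The four features of a particle are $\cos v$, $\cos3v$, $\sin u$, and $\sin(2u/3)$. For masses $p_j$ and residuals $r_j=y_j-f(x_j)$, equation (2.2) becomes
$$
\begin{aligned}
\dot a&=p_1r_1\cos v+p_2r_2\cos3v+p_3r_3\sin u+p_4r_4\sin(2u/3),\\
\dot u&=a\{p_3r_3\cos u+\tfrac23p_4r_4\cos(2u/3)\},\\
\dot v&=-a\{p_1r_1\sin v+3p_2r_2\sin3v\}.
\end{aligned} \tag{S.C.1}
$$
Call a law *typical* if it is the empirical law of $n$ or $n-1$ observations and $\max_j|p_j-\frac14|\le2n^{-1/3}$. All estimates below are uniform over typical laws.

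Put $\rho=p_1/p_2$ and $k(v)=p_1\cos v+p_2\cos3v$. Then
$$
k'(v)=12p_2\sin v\,\Bigl\{\frac{3-\rho}{12}-\cos^2v\Bigr\}.
$$
Thus $k$ has a local minimum at $V(\rho):=\arccos\sqrt{(3-\rho)/12}$ and increases on $[V(\rho),\pi-V(\rho)]$. Moreover,
$$
k(V(\rho))=-\frac1{3\sqrt6}+o(1),\qquad k''(V(\rho))=\frac5{\sqrt6}+o(1). \tag{S.C.2}
$$

Let $\mathcal R$ be the set of ratios of two odd integers in $[1,n]$ that lie within $n^{-1/4}$ of $1$. Then $|\mathcal R|\le n^2$. We will choose a large integer $K$ and then a small $\eta>0$. Set
$$
m=n^K,\qquad \tau=\frac{t^2}{32\log n},\qquad T=\sqrt{32(K+5)\log n}.
$$
Constants in $O(\eta)$ are numerical. In the coordinates $(a,u,v)$, the array contains the following particles.

- The *amplifier* consists of $\lfloor\eta m/T\rfloor$ copies of $(0,\,3\pi/2,\,0)$. Its mass $\mu$ satisfies $\mu T\le\eta$ and $\mu T\to\eta$.
- Each $s\in\mathcal R$ has two *detectors*, with $s^+$ at $(0,\,\pi/2,\,V(s)+n^{-10})$ and $s^-$ at $(0,\,5\pi/2,\,V(s))$.
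- The remaining particles are inactive, with $a=0$ and $w=0$.

While $|r_j|\le2$, we have $|a|\le2t$ and hence $|f|\le3\eta$ on $[0,T]$. For small $\eta$, the residuals therefore never leave $[-2,2]$, and (S.C.1) is valid throughout.

### S.C.2. The detector signal

Let $\Sigma=\sum a\sin(2u/3)$, summed over the detectors. Their contribution to $f(x_4)$ is $\Sigma/m$. At all times up to $T$,
$$
|\Sigma|\le4n^2T=n^{2+o(1)}. \tag{S.C.3}
$$

**Lemma S.C.1.** There is a numerical integer $K$ such that, for every sufficiently small fixed $\eta$, the following hold on $0\le\tau\le8$.

1. If $\rho\notin\mathcal R$, then $|\Sigma|\le n^{-6+o(1)}$.
2. If $\rho\in\mathcal R$, then $\Sigma\ge-n^{-6+o(1)}$ throughout, and $\Sigma\ge1$ for $\tau\ge3$.

*Proof.* Define a reference system by omitting the detectors from $f$ while still evolving them by (S.C.1). On $\{\max|a|\le2t\}$, its vector field is $C(1+t)$-Lipschitz in $\|\cdot\|_\infty$, because $\mu(1+t)\le1$. The true field differs from it by at most $C(1+t)^2n^2/m$. Both constants are numerical.

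For $\tau\le8$, Grönwall's inequality bounds the distance between the two solutions by $n^{K_0}/m$. The integer $K_0$ does not depend on $K$ or $\eta$. Choose $K=K_0+9$. The true and reference values of $\Sigma$ then differ by at most $n^{-6}$.

In the reference system, the amplifier keeps $(u,v)=(3\pi/2,0)$. Hence
$$
r_4=0,\qquad r_1=r_2=:r=1+O(\eta),\qquad r_3=1+O(\eta).
$$
Each detector keeps its value of $u$ and follows
$$
\dot a=p_3r_3+r\,k(v),\qquad\dot v=a\,r\,k'(v). \tag{S.C.4}
$$
The reference signal is $\frac{\sqrt3}2\sum_{s\in\mathcal R}(a_s^+-a_s^-)$.

*Pairs with $s\ne\rho$.* Both fractions have denominator at most $n$, so $|s-\rho|\ge n^{-2}$. Since $V'(1)\ne0$, (S.C.2) gives $|k'|\ge cn^{-2}$ on $[V(s),V(s)+n^{-10}]$.

Let $\Psi$ solve $\Psi'=k'(\Psi)$ with $\Psi(0)=V(s)$. Then $V(s)+n^{-10}=\Psi(\theta_0)$ for some $|\theta_0|\le Cn^{-8}$. Substituting $v=\Psi(\theta)$ turns (S.C.4) into
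$$
\dot a=p_3r_3+r\,k(\Psi(\theta)),\qquad\dot\theta=r\,a .
$$
Because $(k\circ\Psi)'=k'(\Psi)^2$ is bounded, this system has a numerical Lipschitz constant. Therefore
$$
|a_s^+-a_s^-|\le Cn^{-8}e^{Ct}=n^{-8+o(1)}.
$$
All such pairs together contribute at most $n^{-6+o(1)}$.

*The pair with $s=\rho$, if present.* Detector $s^-$ stays at $V(\rho)$. Detector $s^+$ stays in $(V(\rho),\pi-V(\rho))$, where $k\ge k(V(\rho))$. Hence $a_s^+-a_s^-\ge0$ at all times.

We have
$$
\Bigl(\frac14-\frac1{3\sqrt6}\Bigr)\frac5{\sqrt6}>\frac{3.7}{16}.
$$
By (S.C.2) and (S.C.4), the coordinate $v$ of $s^+$ is increasing, and there is a numerical $\zeta>0$ such that
$$
\frac d{dt}\log\{v-V(\rho)\}\ge\frac{3.5\,t}{16}\qquad\text{while }v-V(\rho)\le\zeta .
$$
Thus $v-V(\rho)\ge\min\{\zeta,n^{3.5\tau-10}\}$. For $\tau\ge2.9$, it follows that $\frac d{dt}(a_s^+-a_s^-)\ge c$. The time between $\tau=2.9$ and $\tau=3$ tends to infinity, so $a_s^+-a_s^-\ge2$ for $\tau\ge3$. ∎

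### S.C.3. The amplifier

Return to the true system. By (S.C.1), the amplifier keeps $v=0$. Write its first hidden coordinate as $u=3\pi/2+b$, and put $\beta=\mu a$. Then $\dot a\ge\frac14-O(\eta)>0$ and $0\le\beta\le2\eta$. Moreover,
$$
\dot b=a\Bigl\{p_3r_3\sin b-\tfrac13p_4\beta\sin\tfrac{4b}3+\tfrac23p_4\cos\tfrac{2b}3\cdot\frac\Sigma m\Bigr\},\qquad b(0)=0. \tag{S.C.5}
$$
Put $T'=\sqrt{32(K+4)\log n}$.

**Lemma S.C.2.** For a sufficiently small fixed $\eta$, the following hold.

1. If $\rho\notin\mathcal R$, then $\sup_{t\le T}|b|=o(1)$.
2. If $\rho\in\mathcal R$, then $|b|\le3\pi/2$ on $[0,T]$ and $|b|\ge\eta$ on $[T',T]$.

*Proof.* Until $|b|$ first reaches $\eta$, we have $a=\frac t4\{1+O(\eta)\}$. During that period, (S.C.5) has the form
$$
\frac{db}{d\tau}=(\log n)\Bigl\{\kappa(\tau)\,b+\iota(\tau)\frac\Sigma m\Bigr\},\qquad\kappa=1+O(\eta),\quad\iota=\tfrac23+O(\eta).
$$
With $G(\tau)=n^{\int_0^\tau\kappa}$, variation of constants gives
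$$
b(\tau)=\frac{G(\tau)\log n}{n^K}\int_0^\tau\frac{\iota\,\Sigma}G. \tag{S.C.6}
$$
Choose $\eta$ so small that $n^{\tau-0.1}\le G(\tau)\le n^{\tau+0.1}$ during that period, for $\tau\le K+5$. By (S.C.3), the part of the integral beyond $\tau=8$ is at most $n^{-5.9+o(1)}$ in absolute value.

If $\rho\notin\mathcal R$, Lemma S.C.1 bounds the whole integral by $n^{-5.9+o(1)}$. Hence $|b|\le n^{-0.8+o(1)}$, and $|b|$ does not reach $\eta$ by time $T$.

Suppose $\rho\in\mathcal R$ and $|b|$ has not reached $\eta$ by $\tau=K+4$. The interval $[3,3.1]$ contributes at least $cn^{-3.2}$ to the integral. The negative part is at most $n^{-5.9+o(1)}$. Then (S.C.6) gives $b(K+4)\ge n^{0.7-o(1)}$, a contradiction. So $|b|$ reaches $\eta$ by time $T'$.

Finally, $\Sigma/m=o(1)$. The drift (S.C.5) therefore points away from zero at $|b|=\eta$ and toward zero at $|b|=3\pi/2$. This proves part 2. ∎

### S.C.4. The scores

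The predictions at the four inputs are
$$
\bigl(\beta,\ \beta,\ -\beta\cos b,\ -\beta\sin\tfrac{2b}3\bigr)+o(1). \tag{S.C.7}
$$
Define
$$
A(b)=\tfrac14(2-\cos b),\qquad B(b)=\tfrac14\bigl(2+\cos^2b+\sin^2\tfrac{2b}3\bigr).
$$
Then
$$
\dot\beta=\mu\{A(b)-\beta B(b)+o(1)\},\qquad
P_0\ell_Z=\tfrac38-\beta A(b)+\tfrac12\beta^2B(b)+o(1).
$$
On $|b|\le3\pi/2$, we have $A(b)\ge\frac14+b^2/100$ and $B(b)\le\frac34+b^2/9$. For small $\eta$, it follows that
$$
\dot\beta\ge\mu\Bigl\{\frac14-\frac34\beta+\frac{b^2}{200}-o(1)\Bigr\},\qquad
P_0\ell_Z\le\frac38-\frac\beta4+\frac38\beta^2+o(1). \tag{S.C.8}
$$

If $\rho\notin\mathcal R$, then $b=o(1)$, and both relations are equalities up to the $o(1)$ terms. Consequently
$$
\beta(T)=\beta_0+o(1),\qquad\beta_0=\tfrac13(1-e^{-3\eta/4}).
$$
If $\rho\in\mathcal R$, integrating (S.C.8) and using Lemma S.C.2 gives
$$
\beta(T)\ge\beta_0+\frac{\eta^3e^{-3\eta/4}}{200}\Bigl(1-\sqrt{\frac{K+4}{K+5}}\Bigr)-o(1).
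$$
The loss at each of $z_1$ and $z_2$ is $\frac12(1-\beta)^2+o(1)$. This function and the risk bound in (S.C.8) are strictly decreasing on $[0,2\eta]$. We conclude the following at time $T$, for a constant $c_0>0$.

- All typical laws with $\rho\notin\mathcal R$ give the same predictions up to $o(1)$.
- Relative to those predictions, every typical law with $\rho\in\mathcal R$ lowers the population risk and each of the losses at $z_1$ and $z_2$ by at least $c_0$.

*Proof of Theorem 5.1.* Consider the event that $\max_j|N_j-n/4|\le n^{2/3}$ and $N_1+N_2$ is odd. Since $N_1+N_2$ is binomial with parameters $n$ and $1/2$, this event has probability $1/2-o(1)$. On it, the full law and every deleted law are typical.

Exactly one of $N_1$ and $N_2$ is even, so $N_1/N_2\notin\mathcal R$. There are three kinds of deletion.

1. Deleting a copy of $z_3$ or $z_4$ leaves the ratio unchanged. The omitted loss and the population risk change by $o(1)$.
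2. Deleting a copy of whichever of $z_1,z_2$ has the even count makes both counts odd. The omitted loss and the population risk each fall by at least $c_0$.
3. Deleting a copy of the other point gives a ratio either inside or outside $\mathcal R$. In both cases, the omitted loss and the population risk rise by at most $o(1)$.

Deletions of the second kind make up a fraction $1/4+o(1)$ of the sample. Averaging gives
$$
\mathsf C_n^{\rm LOO}(T)\le\mathsf T_n(T)-\frac{c_0}4+o(1),\qquad
\mathsf R_S^-(T)\le\mathsf R_S(T)-\frac{c_0}4+o(1).
$$
On the same event, $\mathsf T_n(T)=\mathsf R_S(T)+O(n^{-1/3})$. Take $c=c_0/5$ and $C_2=\sqrt{32(K+5)}$. ∎
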